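# How Many Malicious Experts Does It Take? Worst-Case Coalitions in Learning with Expert Advice

Claude

*Autonomous unpublished manuscript*

**Abstract—** We consider a weighted average forecaster advised by one honest expert of accuracy $\mu$ and $k$ colluding malicious experts. We ask how large $k$ must be for the coalition to attain the standard regret bound, leading constant included. The answer depends on the arithmetic of $\mu$. We prove that $k$ experts suffice if and only if $\mu$ is the value of a $k\times k$ zero-sum game with payoffs in $\{0,1\}$. Thus no finite coalition suffices when $\mu$ is irrational. If $\mu$ has reduced denominator $q$ and is bounded away from $0$ and $1$, the smallest sufficient coalition has $(2+o(1))\ln q/\ln\ln q$ members. When the learning rate is held fixed, the coalition's shortfall from the corresponding bound is $\exp(-\Theta(k))$ for almost every $\mu$.

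## I. INTRODUCTION

A recommendation system that averages the opinions of its users cannot easily tell whether several accounts belong to one person. Its usual protection is to reduce the weight of every account that gives bad advice [1], [2]. Truong and Kiyavash [3] studied how one malicious expert, who knows the outcomes, should attack this rule when the other expert is honest and correct with probability $\mu$.

We keep their model, with the absolute loss, and give the attacker accomplices. A lone attacker must spend some rounds earning trust and others using it. A coalition can do both at once, because some members lie while the others recover. For horizon $N$ and learning rate $c/\sqrt N$, the usual potential argument limits the excess loss caused by $k$ malicious experts to

$$\Big(\frac{\ln(k+1)}{c}+\frac{c\,\mu(1-\mu)}{2}+o(1)\Big)\sqrt N. \tag{1}$$

Our question is how many malicious experts it takes to reach (1).

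We show that a coalition reaches (1) exactly when it can put a fraction $1-\mu$ of its weight behind the wrong answer in every round, while each member lies in a fraction $1-\mu$ of the rounds. If $\mu$ has denominator $q$, then $q$ experts can do this by taking turns. Our main result is that $(2+o(1))\ln q/\ln\ln q$ experts are necessary and sufficient, uniformly for $\mu$ bounded away from $0$ and $1$. Equivalently, we determine the asymptotic size of the smallest win–lose matrix game with a prescribed value.

Section II reviews earlier work, and Section III sets up the model. Section IV characterizes the coalitions that reach (1), and Section V finds their least size. Section VI treats a fixed learning rate. Section VII gives examples, and Section VIII concludes.

## II. RELATED WORK

The model of [3] was developed further in [4]. Etesami et al. [5] showed that always lying is asymptotically optimal for an offline attacker under the absolute loss. Bayraktar, Poor and Zhang [6] bounded the long-run loss caused by an online attacker at a fixed learning rate. They also showed that a decreasing rate makes the excess loss sublinear. These works concern one malicious expert.

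The closest result on the tightness of regret bounds is due to Gravin, Peres and Sivan [7], whose adversary controls all the experts. It attains the classical bound by letting two equal teams err alternately and then letting one expert pull ahead. Our attack has the same outline, and their two teams correspond to $\mu=1/2$. An honest expert imposes its own error rate on the coalition, and this creates the arithmetic problem studied here. Distributions under which all experts err equally often also appear in [8].

Alon and Vũ [9], building on Håstad [10], constructed sign matrices with nearly the largest possible inverses. Hansen et al. [11] used such matrices to obtain win–lose games whose optimal strategies need very small probabilities. Recent work constructs small binary matrices with a prescribed denominator [12] or determinant [13]. The short integer representations and binary expansions in our Lemma 3 also occur in that line of work, and the use of twin rows to simulate a zero occurs in [11]. Our problem requires prescribing numerator and denominator together, while keeping the strategies of both players nonnegative. Lemma 4 does this at a cost of lower order.

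## III. PROBLEM FORMULATION

Expert $0$ is honest, and experts $1,\dots,k$ form the coalition. The system runs Algorithm 1 with learning rate $\eta>0$ and $\beta=\exp(-\eta)$.

> **Algorithm 1** Weighted average forecaster
>
> Set $L_0^i=0$ for all $i$. In round $t=1,\dots,N$:
>
> 1. Put $W_{t-1}=\sum_i\beta^{L^i_{t-1}}$ and $p^i_{t-1}=\beta^{L^i_{t-1}}/W_{t-1}$.
> 2. Receive the advice $x^i_t\in\{0,1\}$ and predict $\hat y_t=\sum_i p^i_{t-1}x^i_t$.
> 3. Observe $y_t\in\{0,1\}$. Put $\ell^i_t=|x^i_t-y_t|$ and $L^i_t=L^i_{t-1}+\ell^i_t$.

The loss in round $t$ is $z_t=|\hat y_t-y_t|=\sum_i p^i_{t-1}\ell^i_t$. Fix $\mu\in(0,1)$ and write $\nu=1-\mu$. The honest expert errs with probability $\nu$, independently of the past and of the coalition's current advice. The coalition knows the past and $y_t$, so it chooses $\ell^1_t,\dots,\ell^k_t$. Expert $i\ge1$ *lies* when $\ell^i_t=1$.

Let $V_k(N,\eta)$ be the maximum of $\mathbb E\sum_t z_t$ over the coalition's policies. For a constant $c>0$, put

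$$R_k(N)=V_k(N,c/\sqrt N)-\nu N,\qquad B_k=\frac{\ln(k+1)}c+\frac{c\mu\nu}2 .$$

Define $u_t\in[0,1]$ by $\beta^{u_t}=W_t/W_{t-1}=1-(1-\beta)z_t$. With $F(u)=(1-\beta^u)/(1-\beta)$, we have

$$z_t=F(u_t),\qquad \sum_{t=1}^N u_t=L^0_N+\frac1\eta\ln\big((k+1)p^0_N\big). \tag{2}$$

The next lemma is the standard proof of (1), with its slack retained.

**Lemma 1.** *Let $\eta=c/\sqrt N$. Uniformly over policies, $R=\mathbb E\sum_t(z_t-\nu)$ satisfies*

$$\Big(1-\frac{\eta(\mu-\nu)}2\Big)\frac R{\sqrt N}=B_k-\frac1c\,\mathbb E\ln\frac1{p^0_N}-\frac c{2N}\,\mathbb E\sum_t(z_t-\nu)^2+O(N^{-1/2}). \tag{3}$$

*Proof.* Expanding $F$ gives $z_t=u_t+\frac\eta2z_t(1-z_t)+O(\eta^2)$. Sum over $t$, apply (2), and substitute $z(1-z)=\mu\nu+(\mu-\nu)(z-\nu)-(z-\nu)^2$. □

The coalition therefore wants to hold the loss steady at $\nu$. This leads to the following definition.

**Definition 1.** *A design of size $m$ and rate $r$ consists of a probability vector $w\in\mathbb R^m$ and a random vector $\ell\in\{0,1\}^m$ such that*

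$$w\cdot\ell=r\ \text{ almost surely},\qquad \mathbb E\,\ell^i=r\ \text{ for every } i.$$

*Let $\kappa(r)$ be the least size of a design of rate $r$, or $\infty$ if there is none. Put $\mathcal V_k=\{r:\kappa(r)\le k\}$.*

We use four elementary properties.

- **(P1)** We have $\kappa(1-r)=\kappa(r)$, by complementing $\ell$. We have $\kappa(j/q)\le q$, by taking equal weights and a uniformly random set of $j$ liars. For $r>0$ we have $\kappa(r)\ge1/r$, because the heaviest member sometimes lies.
- **(P2)** Every $r\in\mathcal V_k$ has a design of size exactly $k$ with positive weights. To obtain it, delete the members of weight zero and split another member into identical copies.
- **(P3)** $\mathcal V_k$ is the set of values of $k\times k$ zero-sum games with payoffs in $\{0,1\}$. Given a design, Carathéodory's theorem in the hyperplane $w\cdot\ell=r$ reduces the support of $\ell$ to at most $k$ vectors. Take these as columns, with repetitions if needed. Then $w$ and the law of $\ell$ both guarantee $r$. Conversely, optimal strategies restricted to their supports form a design, by complementary slackness.
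- **(P4)** Every $r\in\mathcal V_k$ is rational, and its denominator divides a nonzero determinant of a $0/1$ matrix of order $k+1$ (cf. [11]). Indeed, $-r$ is the minimum of $s$ subject to $w\ge0$, $\mathbf 1\cdot w=1$, and $w\cdot\ell+s\ge0$ for each column $\ell$. Apply Cramer's rule at an optimal vertex. By Hadamard's inequality, the denominator is at most $(k+1)^{(k+1)/2}$.

## IV. EFFECT OF THE HONEST EXPERT'S ACCURACY ON THE REGRET

An adaptive coalition may keep moving weight among its members. We show that this freedom never lets it reach (1) unless a design exists.

**Theorem 1.** *Fix $k$, $c$ and $\mu$.*

*(a) If $\mu\in\mathcal V_k$, then $R_k(N)/\sqrt N\to B_k$.*

*(b) If $\mu\notin\mathcal V_k$, then $\limsup_N R_k(N)/\sqrt N<B_k$.*

*(c) If $r_-\le\nu\le r_+$ and $r_-,r_+\in\mathcal V_k$, then*

$$\liminf_N \frac{R_k(N)}{\sqrt N}\ge B_k-\frac c2(\nu-r_-)(r_+-\nu).$$

*Proof.* Part (a) follows from (c) and (P1). We prove (c) and then (b).

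*The attack.* Take a design of rate $r\in\{r_-,r_+\}$ as in (P2). For its weight vector $w$, the admissible laws of $\ell$ form a nonempty rational polytope. Hence there is a finite list of vectors $\ell$ with $w\cdot\ell=r$ in which every member lies with frequency exactly $r$. Write $\nu=\lambda r_-+(1-\lambda)r_+$ with $\lambda\in[0,1]$, and use Algorithm 2.

> **Algorithm 2** The coalition's policy
>
> 1. All members tell the truth in the first $M=\lceil N^{2/3}\rceil$ rounds.
> 2. The rounds between stages 1 and 3 are split in proportions $\lambda:1-\lambda$, for the rates $r_-$ and $r_+$ in that order. Each part begins with $O(\sqrt N)$ rounds in which members lie as needed to make their weights proportional to $w_i(1+O(\eta))$. The corresponding list is then repeated.
> 3. All members lie in the last $M'=\lceil N^{3/4}\rceil$ rounds.

A full pass through a list leaves the ratios of the members' weights unchanged. So, outside $O(\sqrt N)$ rounds, the liars in stage 2 hold a fraction $r_\pm+O(\eta)$ of the coalition's weight. For $i\ge1$,

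$$L^i_t\le\nu(t-M)+O(\sqrt N)\ \text{ during stage 2},\qquad L^i_N=\nu N+\mu M'-\nu M+O(\sqrt N).$$

By Hoeffding's inequality, with probability at least $1-2N\exp(-2N^{1/5})$,

$$|L^0_t-\nu t|\le N^{3/5}\quad\text{for all }t\le N. \tag{4}$$

On this event, $p^0_t\to0$ uniformly during stage 2, and $p^0_N\to1$. Off the event, we still have $\ln(1/p^0_N)\le\eta N+\ln(k+1)$. Thus $\mathbb E\ln(1/p^0_N)\to0$, and

$$\frac1N\,\mathbb E\sum_t(z_t-\nu)^2\to\lambda(r_--\nu)^2+(1-\lambda)(r_+-\nu)^2=(\nu-r_-)(r_+-\nu).$$

Now (3) gives (c).

*The converse.* Suppose that $R_k(N)/\sqrt N\to B_k$ along a subsequence. By (3), the optimal policies satisfy $N^{-1}\mathbb E\sum_t(z_t-\nu)^2\to0$.

Conditioning on the past and on the coalition's move gives

$$\mathbb E(z_t-\nu)^2\ge\mu\nu\,\mathbb E(p^0_{t-1})^2.$$

Let $z'_t$ be the fraction of the coalition's own weight that lies in round $t$. Since $|z_t-z'_t|\le p^0_{t-1}$, we obtain $N^{-1}\mathbb E\sum_t(z'_t-\nu)^2\to0$. We can therefore choose, for each $N$, a realization and a block of $\lceil1/\eta\rceil$ consecutive rounds so that the block average of $(z'_t-\nu)^2$ tends to zero.

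Give each round of the block duration $\eta$. For $s\in[0,1]$ and $\ell\in\{0,1\}^k$, let $T_\ell(s)$ be the time spent playing $\ell$ up to time $s$. These functions are nondecreasing and $1$-Lipschitz, and their sum is $s$. Pass to a subsequence on which they converge uniformly and on which the coalition's normalized weights at the start of the block converge. Keep the notation $T_\ell$ for the limits. The normalized weights then converge uniformly to the probability vector $w(s)$ given by

$$w_i(s)\propto w_i(0)\exp\Big(-\sum_\ell\ell^iT_\ell(s)\Big).$$

Put $\pi_\ell=T'_\ell$ and $f_\ell(s)=w(s)\cdot\ell-\nu$. The choice of blocks gives

$$\sum_\ell\int_0^1f_\ell(s)^2\,\pi_\ell(s)\,ds=0.$$

A Lipschitz function has derivative zero almost everywhere on its zero set. Hence there is a time $s$ at which all these derivatives exist and $f_\ell(s)=f'_\ell(s)=0$ whenever $\pi_\ell(s)>0$.

At that time put $m=\sum_\ell\pi_\ell\,\ell$. Then $w\cdot m=\nu$ and $w'_i=-w_i(m_i-\nu)$. It follows that

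$$0=\sum_\ell\pi_\ell f'_\ell=w'\cdot m=-\sum_iw_i(m_i-\nu)^2 .$$

Thus $m_i=\nu$ whenever $w_i>0$. Restricted to these members, $w$ and $\pi$ form a design of rate $\nu$. By (P1), $\mu\in\mathcal V_k$. □

## V. SMALLEST COALITION FOR A RATIONAL ACCURACY

By Theorem 1, the smallest coalition that reaches (1) has $\kappa(\mu)$ members, whatever the value of $c$.

**Theorem 2.** *Fix $\delta>0$. Uniformly over fractions $\mu\in[\delta,1-\delta]$ with reduced denominator $q\to\infty$,*

$$\kappa(\mu)=(2+o(1))\frac{\ln q}{\ln\ln q}.$$

The construction uses three groups. Two small groups carry designs for nearby rates with much smaller denominators, and one large group corrects the remaining error exactly. We first reduce to rates near $1/2$.

Let $K(Q)$ be the maximum of $\kappa(r)$ over fractions $r\in[2/5,3/5]$ with denominator at most $Q$. It is finite by (P1).

**Lemma 2.** *Let $0\le r_2\le r_1\le1$ with $r_1>0$, and define $r$ by $1/r=1+(1-r_2)/r_1$. Then $\kappa(r)\le\kappa(r_1)+\kappa(r_2)$. Consequently, every $r\in(0,1)$ with denominator $q$ satisfies*

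$$\kappa(r)\le K(3q)+\frac1{\min(r,1-r)}+1. \tag{5}$$

*Proof.* Give designs of rates $r_1$ and $r_2$ total weights $1-r$ and $r$, respectively. With probability $r/r_1$, both groups follow their designs. Otherwise, exactly the second group lies. The lying weight is $(1-r)r_1+rr_2=r$ in the first case and $r$ in the second. Members of the first group lie with probability $r$. Members of the second lie with probability $1-(r/r_1)(1-r_2)=r$.

For (5), we may assume $r<2/5$. Write $1/r=j+1+x$, with an integer $j\ge0$ and $x\in[3/2,5/2)$. Take

$$(r_1,r_2)=\begin{cases}(1/x,\ 0)&\text{if }x\ge5/3,\\ (2/(3x),\ 1/3)&\text{otherwise.}\end{cases}$$

In both cases $r_1\in[2/5,3/5]$ has denominator at most $3q$. Merging gives rate $1/(1+x)$ with at most $K(3q)+3$ members. Each further merge with the one-member design of rate $0$ adds $1$ to the reciprocal of the rate. Performing $j\le1/r-5/2$ such merges proves (5). □

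For the large group we use sign vectors $s=2\ell-\mathbf 1$. For a nonzero vector $w\ge0$, let $Z(w)$ be the convex hull of the sign vectors orthogonal to $w$. Call $w$ *$S$-flexible* if $Z(w)$ contains every $g\perp w$ with $\|g\|_\infty\le1/S$. A group with these weights can split its weight exactly in half in every round, while giving its members any such vector of biases $g$.

We use the following theorem of Alon and Vũ [9], also stated as [11, Theorem 16]. *For every $n$ there is an invertible $n\times n$ matrix with entries $\pm1$ whose inverse has an entry of absolute value at least $n^{n/2}2^{-(2+o(1))n}$.*

**Lemma 3.** *Fix $\epsilon\in(0,1/2)$, let $n$ be large, and put $H=n^{(1/2-\epsilon)n}$. For every fraction $\rho\in[-1,1]$ with denominator at most $H$, there are an $n^{\epsilon n+O(1)}$-flexible vector $w$ with $n+O(\log n)$ entries and a sign vector $d$ such that*

$$d\cdot w=\rho\,(\mathbf 1\cdot w).$$

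*The implied constants do not depend on $\rho$.*

*Proof.* The vector $w$ consists of a core of $n$ entries followed by $O(\log n)$ pairs.

*Step 1: the core.* Let $A$ be an Alon–Vũ matrix, permuted so that $(A^{-1})_{nn}$ is an entry of $A^{-1}$ of largest absolute value. Let $A'$ consist of the first $n-1$ rows of $A$, and let $a$ be a primitive integer vector spanning $\ker A'$.

The vector $a$ is a multiple of the last column of $A^{-1}$. The multiplier is a nonzero integer, since it equals the last entry of $Aa$. After changing signs of columns of $A$, we may therefore assume

$$a\ge0,\qquad a_n=\max_ia_i\ge H.$$

Let $A''$ be $A'$ without its last column. Then $|\det A''|=|\det A|\,|(A^{-1})_{nn}|\ge H$. By Hadamard's inequality, the entries of $(A'')^{-1}$ have absolute value at most $n^{n/2}/H=n^{\epsilon n}$.

Every row vector $g\perp a$ equals $yA'$ with $y=(g_1,\dots,g_{n-1})(A'')^{-1}$. Thus $\|y\|_1\le n^{\epsilon n+2}\|g\|_\infty$. The rows of $A'$ and their negatives belong to $Z(a)$, so $a$ is $n^{\epsilon n+2}$-flexible.

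*Step 2: short representations.* Every integer $m\in[0,a_n]$ equals $x\cdot a$ for some $x\in\mathbb Z^n$ with $\|x\|_\infty\le n$. Indeed, since $a$ is primitive, there is an integer solution $x_0$. Write $x_0=(0,\dots,0,m/a_n)+yA'$, and round $y$ to a nearest integer vector $\bar y$. Then $x=x_0-\bar yA'$ is a solution with $\|x\|_\infty\le1+(n-1)/2$.

*Step 3: appending cells.* Suppose that $w$ is $S$-flexible and that $m=s\cdot w\ge0$ for a sign vector $s$. Put $w^+=(w,m/2,m/2)$, and call the new pair a *cell of value $m$*. Any $g\perp w^+$ can be written as

$$g=(h,\alpha+\gamma,\alpha-\gamma)=\alpha(-s,1,1)+\gamma(0,1,-1)+(h+\alpha s,0,0).$$

Here $|\alpha|+|\gamma|\le\|g\|_\infty$, $\ h+\alpha s\perp w$, and $\|h+\alpha s\|_\infty\le2\|g\|_\infty$. The symmetric convex set $Z(w^+)$ contains $(-s,1,1)$, $(0,1,-1)$ and $Z(w)\times\{(0,0)\}$. Hence $w^+$ is $(2S+1)$-flexible. Appending $O(\log n)$ cells therefore multiplies $S$ by $n^{O(1)}$.

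The core and each cell can be signed so as to contribute zero. So a new cell may take any nonnegative value that is a signed sum of some earlier cells and, optionally, one term $s\cdot a$.

Start with a cell of value $\mathbf 1\cdot a$. For every $I\subseteq\{1,\dots,n\}$ there is a sign vector $s$ with $\mathbf 1\cdot a+s\cdot a=2\sum_{i\in I}a_i$. Given a cell of value $X$, we can thus append a copy of it and then a cell of value $2X+2\sum_{i\in I}a_i$.

Apply this to the binary digits of the positive and negative parts of the vector $x$ from Step 2, and subtract the results. This produces a cell with any prescribed even value in $[0,2a_n]$. It uses $O(\log n)$ cells, each of value at most $2n^2a_n$.

*Step 4: fixing the total.* Negating $d$ if necessary, we may assume $\rho\ge0$. Let $q$ be its denominator, and put

$$J=\lceil3\log_2n\rceil,\quad \Gamma=3\cdot2^J-1,\quad j=\lceil\Gamma\rho\rceil,\quad \Omega=2q\lfloor a_n/q\rfloor,\quad \Omega'=(j-\Gamma\rho)\Omega .$$

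Both $\Omega\in[a_n,2a_n]$ and $\Omega'\in[0,\Omega)$ are even integers. Build cells with these values. The total weight so far is $U=O(n^2\log n)\,a_n$, which is at most $2^J\Omega$ for large $n$.

Next append $J+1$ new cells with values $\Omega,2\Omega,\dots,2^J\Omega$. Each is the sum of the old cell $\Omega$ and the preceding new cells. Finally append a cell of value $2^J\Omega-U$. The total weight is now $\Gamma\Omega$.

Since $|j-2^J|\le2^{J+1}-1$, the $J+1$ new cells can be signed to contribute $(j-2^J)\Omega$. Let the cell $\Omega'$ contribute zero, and give every other entry the sign $+1$. The resulting sign vector satisfies

$$d\cdot w=(j-2^J)\Omega+2^J\Omega-\Omega'=\rho\,\Gamma\Omega. \qquad\square$$

**Lemma 4.** *Fix $\epsilon\in(0,1/2)$. For large $n$,*

$$K\big(n^{(1/2-\epsilon)n}\big)\le n+O(\log n)+2K\big(n^{2\epsilon n}\big).$$

*Proof.* By (P1), it suffices to treat $r\in[1/2,3/5]$ with denominator $q\le n^{(1/2-\epsilon)n}$. Put $v=2r-1$. We need weights of total $1$ and random signs whose weighted sum is always $v$, with each sign having mean $v$.

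Choose an integer $D\ge10$ with $6D\le n^{2\epsilon n}$ such that all the vectors in Lemma 3 are $D$-flexible. Put

$$\tau=\frac v{1-r}\in[0,\tfrac12],\qquad \tau_1=\frac{\lfloor D\tau\rfloor}D,\qquad \tau_2=\tau_1+\frac1D .$$

For $i=1,2$, let group $G_i$ carry a smallest design of rate $(1+\tau_i)/2$. These rates lie in $[1/2,4/5]$ and have denominators at most $2D$. By (5), each group has at most $K(6D)+6$ members. Give the groups total weights

$$\omega_2=(1-r)(D\tau-\lfloor D\tau\rfloor),\qquad \omega_1=1-r-\omega_2 .$$

Both are nonnegative multiples of $1/q$, and $\omega_1\tau_1+\omega_2\tau_2=v$.

The number $\rho=(v-\omega_1+\omega_2)/r$ has denominator at most $q$, and $|\rho|\le(v+1-r)/r=1$. Take $w$ and $d$ from Lemma 3. Let group $G_3$ have the weights $w$, rescaled to total $r$. The vector

$$g=\frac{\rho\mathbf 1-d}{2D}$$

is orthogonal to $w$ and has $\|g\|_\infty\le1/D$. Hence there is a random sign vector $\sigma$ with $\sigma\cdot w=0$ and $\mathbb E\sigma=g$.

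The three groups play as follows.

| Probability | $G_1$ | $G_2$ | $G_3$ |
|---|---|---|---|
| $\pi_1=(1+v)/(1+\tau_2)$ | its design | its design | $\sigma$ |
| $\pi_2=\pi_1/(2D)$ | all $+1$ | all $-1$ | $d$ |
| $\pi_3=1-\pi_1-\pi_2$ | all $-1$ | all $-1$ | all $+1$ |

To check that $\pi_3\ge0$, note that

$$\tau_2\ge\max\Big(\tau,\frac1D\Big)\ge(1-r)\tau+\frac rD=v+\frac{1+v}{2D}.$$

This is equivalent to $\pi_1+\pi_2\le1$.

The weighted sums in the three rows are $\omega_1\tau_1+\omega_2\tau_2$, $\ \omega_1-\omega_2+\rho r$, and $r-(1-r)$. All three equal $v$.

Each sign in $G_2$ has mean $\pi_1\tau_2-(1-\pi_1)=v$. The mean in $G_1$ differs from this by $-\pi_1/D+2\pi_2=0$. The mean vector of $G_3$ is

$$\pi_1g+\pi_2d+\pi_3\mathbf 1=(\pi_2\rho+\pi_3)\mathbf 1 .$$

Its entries are equal, and the weighted mean over all three groups is $v$. So these entries also equal $v$, and we have a design of rate $r$ of the stated size. □

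*Proof of Theorem 2.* Write $\Lambda(Q)=\ln Q/\ln\ln Q$. By (P4), $2\ln q\le(\kappa(\mu)+1)\ln(\kappa(\mu)+1)$. This gives $\kappa(\mu)\ge(2-o(1))\Lambda(q)$.

For the upper bound, fix $\epsilon\in(0,1/20)$ and put $\varphi=K/\Lambda$. Given a large integer $Q$, take the least $n$ with $n^{(1/2-\epsilon)n}\ge Q$, and let $Q'=\lfloor n^{2\epsilon n}\rfloor$. Then $\Lambda(Q)=(1/2-\epsilon+o(1))n$ and $\Lambda(Q')\le5\epsilon\Lambda(Q)$. Lemma 4 gives

$$\varphi(Q)\le\frac2{1-2\epsilon}+o(1)+10\epsilon\,\varphi(Q').$$

Since $Q'<Q$ and $10\epsilon<1/2$, induction shows that $\varphi$ is bounded on the integers $Q\ge16$. Since $Q'\to\infty$, it follows that

$$\limsup_Q\varphi(Q)\le\frac2{(1-2\epsilon)(1-10\epsilon)}.$$

Let $\epsilon\to0$ and apply (5). □

An irrational accuracy keeps every finite coalition below (1), but the margin is very small.

**Corollary 1.** *Fix $\mu,\epsilon\in(0,1)$. For all large $k$,*

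$$\liminf_N \frac{R_k(N)}{\sqrt N}\ge B_k-c\,k^{-(1-\epsilon)k}.$$

*Proof.* Put $Q=\lceil k^{(1-\epsilon)k/2}\rceil$. By Theorem 2 and (P1), two consecutive multiples of $1/Q$ enclosing $\nu$ belong to $\mathcal V_k$ when $k$ is large. Apply Theorem 1(c). □

## VI. COALITIONS AT A FIXED LEARNING RATE

We now keep $\eta$ fixed as $N$ grows, as in [3]. Since $F$ is increasing and concave, (2) gives

$$\limsup_N \frac{V_k(N,\eta)}N\le F(\nu)=\frac{1-\beta^{\nu}}{1-\beta}.$$

Coalitions approach this bound too. For almost every accuracy, the approach is exponential in $k$ and no faster.

**Theorem 3.** *Fix $\eta>0$.*

*(a) For every $\mu$ there are $C_1,c_1>0$ such that, for all $k$,*
$$\liminf_N V_k(N,\eta)/N\ge F(\nu)-C_1\exp(-c_1k).$$

*(b) There is $C_2>0$ such that, for almost every $\mu$ and all $k\ge k_0(\mu,\eta)$,*
$$\limsup_N V_k(N,\eta)/N\le F(\nu)-\exp(-C_2k).$$

*Proof.* (a) We use a cascade of groups, each correcting the rounding error of the preceding ones, as in a multistage quantizer. Choose $\theta\in(0,1/2)$ with

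$$\beta^{-\nu}(1-2\theta)\ge1+\theta,\qquad \beta^{\mu}(1+2\theta)\le1-\theta,$$

and an integer $m\ge2/(\theta\beta^3)$. We may assume $k\ge m$. Form $J=\lfloor k/m\rfloor$ groups of size $m$, numbered from $0$. Leftover members always lie.

The groups tell the truth for $\lceil N^{2/3}\rceil$ rounds. During the next $J$ rounds, each member of group $j$ lies $j$ times. Restart the clock, and let $A_j(t)$ be the weight of group $j$ divided by $m\beta^{\nu t}$. Thus $A_j(0)=\beta^j$. Put $E_j(t)=\sum_{i\le j}(A_i(t)-\beta^i)$ and $E_{-1}=0$. We maintain

$$|E_j(t)|\le\theta\beta^{j+1}\quad\text{for all }j. \tag{6}$$

Within a group, lies are assigned in cyclic order. No member then holds more than a fraction $1/(\beta m)$ of the group's weight.

Suppose that (6) holds at time $t$, so that $|A_j(t)-\beta^j|\le2\theta\beta^j$. Treat the groups in increasing order. As the number of liars in group $j$ runs from $0$ to $m$, the value $A_j(t+1)$ falls from $\beta^{-\nu}A_j(t)\ge(1+\theta)\beta^j$ to $\beta^\mu A_j(t)\le(1-\theta)\beta^j$. Each step is at most $2\beta^{j-2}/m\le\theta\beta^{j+1}$. The target $\beta^j-E_{j-1}(t+1)$ lies in this range, so some choice gives (6) at time $t+1$.

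By (6) with $j=J-1$, the total weight of the groups is multiplied by $\beta^\nu(1+O(\beta^J))$ in each round. On the event (4), the remaining experts hold a vanishing share of the weight. Hence $z_t=F(\nu)+O(\beta^J)+o(1)$ after the initial rounds, which proves (a).

(b) Every possible loss belongs to the set $Y_k$ of ratios

$$\frac{\sum_{i=0}^k\ell^i\beta^{n_i}}{\sum_{i=0}^k\beta^{n_i}},\qquad \ell^i\in\{0,1\},\quad n_i\in\mathbb Z,\quad\min_in_i=0.$$

The function $F$ is strongly concave and Lipschitz on $[0,1]$. So, for some $\alpha=\alpha(\eta)>0$,

$$z_t\le F(\nu)+F'(\nu)(u_t-\nu)-\alpha\,(z_t-F(\nu))^2 .$$

With (2), this gives $\limsup_N V_k(N,\eta)/N\le F(\nu)-\alpha\operatorname{dist}(F(\nu),Y_k)^2$.

Choose a positive integer $b$ with $(6b+3)\beta^b<1$. Deleting the terms with $n_i\ge bk$ changes a ratio by at most $(k+1)\beta^{bk}$. The truncated ratio is determined by a multiset of at most $k+1$ pairs $(n_i,\ell^i)$ of $2bk$ possible types. The number of such multisets is

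$$\binom{2bk+k+1}{k+1}\le(6b+3)^{k+1}.$$

The $\beta^{bk}$-neighborhood of $Y_k$ therefore has measure at most $2(k+2)\beta^{bk}(6b+3)^{k+1}$, which is summable in $k$. Since $F^{-1}$ is Lipschitz on $[0,1]$, the Borel–Cantelli lemma shows that almost every $\nu$ satisfies $\operatorname{dist}(F(\nu),Y_k)\ge\beta^{bk}$ for all large $k$. □

## VII. EXAMPLES

### A. Small coalitions

The size of the smallest coalition that reaches (1) is not monotone in the accuracy.

| $\mu$ | 0.5 | 0.6 | 0.7 | 0.8 | 0.9 |
|---|---|---|---|---|---|
| $\kappa(\mu)$ | 2 | 4 | 6 | 5 | 10 |

The entries for $0.5$, $0.8$ and $0.9$ follow from (P1).

For $\mu=0.6$, take the weights $(2,1,1,1)/5$. In two rounds out of five, the heavy member lies alone. In the other three, the three pairs of light members lie in turn. This distribution is the complement of one listed in [8].

For $\mu=0.7$, Lemma 2 merges the rates $1/2$ and $1/3$ into $3/7$. It then merges $3/7$ and $0$ into $3/10$, using six members in all.

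The lower bounds for these two entries follow from (P4), because $0/1$ determinants of orders $4$ and $6$ have absolute value at most $3$ and $9$, respectively [14].

### B. A lone attacker

Without accomplices, exactly half of the second term of (1) is lost:

$$\frac{R_1(N)}{\sqrt N}\to\frac{\ln2}c+\frac{c\mu\nu}4 .$$

To see this, put $f_t=p^0_{t-1}p^1_{t-1}\le1/4$. Summing $p^0_t-p^0_{t-1}=\eta f_t(\ell^1_t-\ell^0_t)+O(\eta^2)$ gives $\mathbb E\sum_tf_t(\ell^1_t-\nu)=O(\sqrt N)$.

The product $z_t(1-z_t)$ equals $f_t$ when the experts disagree and is zero otherwise. They disagree with conditional probability $2\mu\nu+(\mu-\nu)(\ell^1_t-\nu)$. Hence

$$\mathbb E\sum_tz_t(1-z_t)=2\mu\nu\,\mathbb E\sum_tf_t+O(\sqrt N)\le\frac{\mu\nu N}2+O(\sqrt N).$$

The upper bound follows from (2) and the expansion in the proof of Lemma 1. To attain it, play $\ell^1_t=\ell^0_{t-1}$ until the last $\lceil N^{3/4}\rceil$ rounds, and then always lie. This keeps $f_t=1/4-O(\eta^2)$ before the final stage and makes $\mathbb E\ln(1/p^0_N)\to0$.

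## VIII. CONCLUSIONS AND REMARKS

A coalition of $k$ experts attains the regret bound (1) exactly when the honest expert's accuracy is the value of a $k\times k$ win–lose game. For accuracies with denominator $q$, bounded away from $0$ and $1$, the least such $k$ is $(2+o(1))\ln q/\ln\ln q$. Algorithm 2 never observes the honest expert, while the converse holds for all adaptive policies. The required coalition size is therefore the same for offline and online attackers.

Two questions remain open. For $k\ge2$ and $\mu\notin\mathcal V_k$, we have shown that the shortfall from $B_k$ is positive and have bounded it above, but we have not found its value. At a fixed learning rate, we have determined the exponential order of the shortfall for almost every accuracy, but not the constant in the exponent.
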